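\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,enumerate}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\CC}{\mathcal C}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\slk}{sl}

\begin{document}

\title{Exact Recovery in the Hypergraph Stochastic Block Model: Beyond $\sqrt n$ Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study exact recovery in the $d$-uniform hypergraph stochastic block model with $k$ clusters of size $s=n/k$, in which hyperedges have probability $p$ inside clusters and $q<p$ elsewhere. For constant $p,q$, Cole and Zhu recover the clusters once $s$ is a large multiple of $\sqrt n$. We give a deterministic polynomial time algorithm which allows any positive multiple of $\sqrt n$, and which handles up to $n^{1-\eps}$ clusters when $q$ decays polynomially. If $s=n^\sigma$ and $q=n^{-\beta}$ with $0<\beta<d-1$, it succeeds for $p\ge q^\sigma(\log n)^{-(1-\sigma)(d-1-\beta)+\eps}$. This lies below the log-density threshold $q^\sigma$ by a power of $\log n$, and it improves the known guarantees for graphs as well. A lower bound for low-degree polynomials matches our guarantees in the exponent of $n$ for every $\sigma\in(0,1)$.
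\end{abstract}

\maketitle

\section{Introduction}

\subsection{Hypergraph clustering}
A hypergraph records interactions among several objects at a time, and clustering asks for the groups within which such interactions are unusually frequent. The standard random model for this task was introduced in \cite{GD}. With a fixed number of clusters, its exact recovery threshold is now well understood \cite{KBG,ZT,DW}. This paper is about polynomially many clusters. In that setting Cole and Zhu \cite{CZ} showed that a spectral algorithm can recover $\Theta(\sqrt n)$ clusters, and we ask how much further an efficient algorithm can go.

\subsection{Hypergraph stochastic block models}

\begin{definition}[HSBM]
Let $d,k\ge2$ and $s=n/k$. Let $\CC=\{C_1,\dots,C_k\}$ be a partition of $[n]$ into \emph{clusters} with $\big||C_j|-s\big|\le s^{2/3}$, and let $0\le q<p\le1$. The random hypergraph $H\sim H(n,d,\CC,p,q)$ contains each $d$-set $e\subseteq[n]$ independently, with probability $p$ if $e$ lies in one cluster and $q$ if it does not. We write $T_e$ for the indicator of $e\in H$ and put $\lambda=p-q$.
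\end{definition}

This includes clusters of equal size, as in \cite{CZ}. If $s\ge n^\eps$, independent uniform labels also give such a partition with high probability. \emph{Exact recovery} means finding $\CC$ from $H$. Throughout, $d$ is fixed, while $k,p,q$ may depend on $n$ and are known to the algorithm. Running time is counted in arithmetic operations.

\subsection{Our results}
For real $\theta>0$ define
\[
\Lambda_\theta=\frac{\lambda^2s^{2\theta}}{ps^\theta+qn^\theta}=\frac{\lambda^2s^\theta}{p+qk^\theta},
\qquad\text{and let}\qquad \Delta=\frac{\lambda^2s^{d-1}}p.
\]
Up to a constant factor, $\Lambda_{d-1}$ is the Kesten--Stigum ratio. In general, $\Lambda_\theta$ is the signal-to-noise ratio per hyperedge of a subhypergraph that has $\theta$ vertices per hyperedge. Our main result allows $\theta$ to be chosen freely.

\begin{theorem}\label{main}
For every $d\ge2$ and $\eps>0$ there are a constant $K$ and a deterministic polynomial time algorithm which, for large $n$, exactly recovers $\CC$ with probability at least $1-1/n$ whenever $s\ge n^\eps$ and one of the following holds:
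\begin{enumerate}[\rm(a)]
\item $\Lambda_\theta\ge\eps$ for some real $\theta\in[\eps,d-1-\eps]$;
\item $\Lambda_{d-1}\ge K$ and $\Delta\ge n^\eps$;
\item $s=n^\sigma$ and $q=n^{-\beta}$, where $\sigma\le1-\eps$ and $\beta\in[\eps,d-1-\eps]$, and
\[
p\ge q^\sigma(\log n)^{-(1-\sigma)(d-1-\beta)+\eps}.
\]
\end{enumerate}
The numbers $\theta,\sigma,\beta$ may depend on $n$.
\end{theorem}

For example, with $d=3$ and $q=1/n$, one can recover $n^{3/4}$ clusters of size $n^{1/4}$ as soon as $p\ge n^{-1/4}(\log n)^{-0.7}$. For constant $p,q$, part (a) with $\theta=1/2$ covers $s\ge\eps\sqrt n$ for every $\eps>0$. In that case the failure probability $\exp(-\Omega(\sqrt n))$ of \cite{CZ} can be improved too.

\begin{theorem}\label{dense}
Let $d\ge3$, $q<p$ and $\eps>0$ be constant. If $s\ge\eps\sqrt n$, then a deterministic polynomial time algorithm exactly recovers $\CC$ with probability $1-\exp(-\Omega(n))$.
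\end{theorem}

The exponents in Theorem~\ref{main} are the best that low-degree polynomials can achieve.

\begin{theorem}\label{phase}
Fix $0<\sigma<1$ and $0<\alpha<\beta<d-1$. Let $k=\lfloor n^{1-\sigma}\rfloor$, $p=n^{-\alpha}$ and $q=n^{-\beta}$, and give the vertices independent uniform labels. Put
\[
\alpha^*=\begin{cases}\sigma\beta&\text{if }\sigma\le1/2,\\ \beta/2+(d-1)(\sigma-1/2)&\text{if }\sigma\ge1/2.\end{cases}
\]
If $\alpha<\alpha^*$, exact recovery is possible in polynomial time with high probability. If $\alpha>\alpha^*$, there is $\delta>0$ such that every polynomial in $T$ of degree at most $n^\delta$ has correlation at most $s^{-1/2}$ with the event that vertices $1$ and $2$ share a cluster.
\end{theorem}

\subsection{Why go beyond constant $p$ and $q$?}
For constant $p,q$, the scale $s\approx\sqrt n$ is the planted clique barrier. There we improve the constant and the failure probability of \cite{CZ} but not the exponent, and Section~\ref{sec:lower} gives evidence that the exponent cannot be improved. The barrier disappears when $q$ is polynomially small, because a cluster much smaller than $\sqrt n$ can then contain small subhypergraphs that the background rarely produces.

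\subsection{Comparison with previous results}
The table lists sufficient conditions for exact recovery in polynomial time. Here $s=n^\sigma$, $q=n^{-\beta}$, $K$ is a sufficiently large constant and $\eps>0$ is arbitrary.

\begin{center}\small
\begin{tabular}{llll}
\hline\hline
Paper&Setting&Condition&Algorithm type\\ \hline
\cite{CZ}&$p,q$ constant&$s\ge K\sqrt n$&Spectral\\
\cite{LKC}&$d\ge2$&$\lambda^2s^{2d-2}\ge Kpn^{d-2}(n+s\log n)$&Semidefinite\\
\cite{CGV2}&$d=2$, $\beta$ rational&$\lambda\ge Kq^\sigma(\log n)^\beta$&Counting\\
\cite{CGV2}&$d=2$, $\beta$ real&$\lambda\ge q^\sigma n^\eps$&Counting\\
Theorem~\ref{dense}&$p,q$ constant, $d\ge3$&$s\ge\eps\sqrt n$&Seeded spectral\\
Theorem~\ref{main}(c)&$d\ge2$, $\beta$ real&$p\ge q^\sigma(\log n)^{-(1-\sigma)(d-1-\beta)+\eps}$&Seeded counting\\ \hline
\end{tabular}
\end{center}

For $d\ge3$ and growing $k$, the strongest guarantee we know of is that of Lee, Kim and Chung \cite{LKC}. It forces $k=O(\sqrt n)$ for all $p,q$. It does cover unbalanced clusters and logarithmic degrees, which we do not treat. Theorem~\ref{main}(b) replaces its term $pn^{d-1}$ by $qn^{d-1}$; for $d=2$ this was already known \cite{CX}.

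For graphs with $k\gg\sqrt n$, Chin, Mossel, Sohn and Wein \cite{CMSW} crossed the Kesten--Stigum bound at bounded degree and proposed a new threshold, which in our range is $\lambda\approx q^\sigma$ up to logarithms. Carpentier, Giraud and Verzelen proved a low-degree lower bound at that threshold \cite{CGV1} and the upper bounds in the table \cite{CGV2}. The latter paper is the closest to ours. For irrational $\beta$ it reaches the threshold with a polynomial of growing degree, whose efficient evaluation is left open. Theorem~\ref{main}(c) gives a polynomial time algorithm for every $\beta$, and it gains a power of $\log n$ where \cite{CGV2} loses one. For a \emph{single} planted subhypergraph, the exponent $\sigma\beta$ appears in \cite{BCCFV,DMW}, and Fu and Sohn \cite{FS} determined the low-degree estimation thresholds on both sides of $\sqrt n$.

We borrow several tools. Guessing vertices of the planted set is due to Alon, Krivelevich and Sudakov \cite{AKS}; see \cite{Cd} for tensors. Paths with evenly spaced attachments to guessed vertices are the caterpillars of Bhaskara et al.\ \cite{BCCFV}. Counting a cyclic motif, controlling its partitions among clusters, and voting over disjoint vertex sets follow \cite{CGV2}. Color coding \cite{AYZ} has been used to evaluate signed counts in \cite{HS,FS,KM}. The new ingredients are a motif of arbitrary density whose small pieces are uniformly sparser than the whole (Section~\ref{sec:template}), and a way to guess almost $\log n$ vertices of a cluster in polynomial time (Section~\ref{sec:seeds}).

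\section{Counting algorithm and main results}\label{sec:alg}

Algorithm~\ref{alg} has parameters $\theta$ and $m$, and uses two constants $g$ and $R$. A \emph{seed} is a tuple $A=(A_1,\dots,A_g)$ of disjoint $m$-sets of vertices; we also write $A$ for their union. The algorithm guesses a seed inside a cluster, tests every other vertex against that seed, and checks the resulting set.

\begin{algorithm}[h]
\caption{}\label{alg}
\begin{enumerate}
\item Construct the template for $\theta$ (Section~\ref{sec:template}).
\item For each split $[n]=V_0\cup\dots\cup V_{R-1}$ in the family of Section~\ref{sec:correct}, list the seeds in $V_0$.
\item For each split and listed seed $A$, compute the count $Z(u,A,V_r)$ of Section~\ref{sec:conc} for all $1\le r<R$ and $u\notin A\cup V_r$. Let $W$ consist of $A$ and all $u$ such that $Z(u,A,V_r)\ge1/2$ for at least $R/2$ values of $r$.
\item Output the distinct sets $W$ for which $s/2\le|W|\le2s$ and $\Phi(W)=W$ (Section~\ref{sec:exact}).
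\end{enumerate}
\end{algorithm}

\begin{theorem}\label{mainthm}
Fix $d\ge2$ and $0<\eta\le1/4$. There are constants $g,R,K$ such that the following holds for large $n$. Suppose that $s\ge n^\eta$, $d\le m\le\sqrt s$, and either
\begin{equation}\label{c1}
\theta\in[2\eta,d-1-2\eta]\quad\text{and}\quad m^{d-1-\theta-\eta}\Lambda_\theta\ge K,
\end{equation}
or
\begin{equation}\label{c2}
\theta=d-1,\quad\Lambda_\theta\ge K\quad\text{and}\quad\min\{k,\Delta\}\ge n^\eta.
\end{equation}
Then Algorithm~\ref{alg} runs in time $n^{O(m)}$ and outputs $\CC$ with probability at least $1-1/n$. If in addition
\begin{equation}\label{c3}
q=n^{-\beta},\quad\eta\le\beta\le d-1,\quad(\log n)^{-d}\le ps^\beta\le1,\quad m=\Big\lceil\frac{\log n}{(\log\log n)^2}\Big\rceil,
\end{equation}
then the same guarantee holds in time $n^{O(1)}$ when Step 2 uses the lists of Lemma~\ref{seeds}.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{main}]
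We may assume $\eps\le1/8$. For (a), use \eqref{c1} with $\eta=\eps/2$ and a constant $m\ge d$ such that $m^\eta\eps\ge K$.

For (b), if $k\ge n^{\eps/(2d)}$, use \eqref{c2} with $\eta=\eps/(2d)$ and $m=d$. Otherwise $\theta=d-1-\eps/2$ gives $\Lambda_\theta\ge\Delta s^{-\eps/2}/(2k^{d-1})\ge1/2$, and (a) applies with $\eps/2$ in place of $\eps$.

For (c), note that $k\ge n^\eps$. If $\theta\ge\eps/2$ and $ps^\theta\ge qn^\theta$, then $p\ge qk^\theta\ge2q$, and so
\begin{equation}\label{simple}
\Lambda_\theta\ge ps^\theta/8.
\end{equation}
When $ps^\beta\ge1$, this reduces (c) to (a) with $\theta=\beta$. Otherwise take $\eta=\eps/4$ and $m$ as in \eqref{c3}. Since $q^\sigma=s^{-\beta}$, all of \eqref{c3} holds. Put
\[
b=d-1-\beta,\qquad M=(\log n)^{b-\eps/2},\qquad\theta=\beta-\frac{\log M}{\log n}.
\]
Then $qn^\theta=1/M$. The hypothesis gives $ps^\beta\ge M^{-(1-\sigma)}$, so $ps^\theta=ps^\beta M^{-\sigma}\ge1/M$. By \eqref{simple}, $m^{d-1-\theta-\eta}\Lambda_\theta\ge m^{b-\eps/4}/(8M)\to\infty$. Hence \eqref{c1} holds for large $n$.
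\end{proof}

Sections~\ref{sec:template} and~\ref{sec:conc} construct and analyze the counts in Step 3. Section~\ref{sec:seeds} shortens the lists in Step 2, Section~\ref{sec:exact} justifies Step 4, and Section~\ref{sec:correct} completes the proof of Theorem~\ref{mainthm}. Theorems~\ref{phase} and~\ref{dense} are proved in Section~\ref{sec:lower} and Appendix~\ref{sec:dense}.

\subsection{Running time}
There are polynomially many splits, and each count takes polynomial time (Section~\ref{sec:conc}). Thus the running time is $n^{O(1)}$ times the length of the seed lists. That length is at most $n^{gm}$, and it is $n^{O(1)}$ under \eqref{c3}. The exponents depend on $d$ and $\eta$, and we have not tried to make them small.

\section{Construction of the template}\label{sec:template}

\begin{definition}[Template]
A template is a sequence $f_1,\dots,f_L$ of nonempty subsets of $[\ell]$, each of size at most $d$, forming a connected hypergraph that covers $[\ell]$. An edge $f_i$ is \emph{full} if $|f_i|=d$. For $I\subseteq[L]$, let $V(I)=\bigcup_{i\in I}f_i$ and $v(I)=|V(I)|$. The \emph{slack} of $I$ is $\slk(I)=v(I)-\theta|I|$.
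\end{definition}

From now on, $G=\lceil4d/\eta^2\rceil$, $c=1/(4G)$ and $g=\lceil1/\eta\rceil+3$. The point of the next lemma is that $c$ does not depend on the denominator of $\theta$.

\begin{lemma}\label{template}
Let $L\ge6G/\eta$ and $\theta=\ell/L\in[\eta,d-1-\eta]$. In time polynomial in $L$ one can construct a template with the following properties.
\begin{enumerate}
\item[\rm(T1)] Each vertex lies in at most $g$ edges. For each $i$, the sets $V([i])$ and $V([L]\setminus[i])$ share at most four vertices.
\item[\rm(T2)] $\slk(I)\ge0$ for all $I$, and $\slk(I)\ge c$ if $0<|I|<cL$.
\item[\rm(T3)] $\sum_{i\in I}(|f_i|-1)\le v(I)-1+\eta|I|$ for all nonempty $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Identify vertex $j$ with the arc $(j-1,j)$ of the circle $\mathbb R/\ell\mathbb Z$. The points $x_i=i\theta+1/(2L)$ are never integers. They cut the circle into arcs $a_i=(x_{i-1},x_i)$, indexed modulo $L$. Let $f_i^\circ$ be the set of vertices meeting $a_i$. Its size is one more than the number of integers in $a_i$, so it is at most $d$. If $h$ consecutive sets $f_i^\circ$ are full, then $(d-1)h\le\theta h+1$, so $h\le1/\eta$. We shall enlarge a few of these sets.

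\emph{Marks.} Call $x_i$ \emph{positive} if $x_i\in\mathbb Z+(0,c)$ and \emph{negative} if $x_i\in\mathbb Z-(0,c)$. Mark the index $i+1$ if $x_i$ is positive and the next point of either kind is negative. Then $f^\circ_{i+1}$ is not full, because $c+\theta\le d-1$.

These marks are more than $G$ apart. Otherwise there are integers $i<h<j\le i+G$ with $x_i,x_j$ positive and $x_h$ negative. In the identity
\[
(j-h)x_i-(j-i)x_h+(h-i)x_j=0,
\]
subtract from each point its nearest integer. The left side remains an integer, but now lies in $(0,2Gc)\subset(0,1)$, a contradiction.

Extend the marks to a maximal set of indices $i$ with $f_i^\circ$ not full and with pairwise cyclic distances at least $G$. Any $G$ consecutive sets $f_i^\circ$ include one that is not full, so consecutive marks are at most $3G$ apart. In particular there are at least $L/(3G)$ marks. Shift the indices so that $1$ is a mark, and let $j^+$ denote the mark after $j$. For each mark $j$, choose a vertex $z_j$ that overlaps $a_j$ in length at least $\theta/d\ge c$. Define
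\[
f_j=f_j^\circ\cup\{z_{j^+}\}\quad\text{if $j$ is a mark},\qquad f_j=f_j^\circ\quad\text{otherwise}.
\]
Since $\theta(G-1)>1$, the sets $f_j^\circ$ of different marks are disjoint.

\emph{Proof of} (T1). A vertex meets at most $1/\theta+2$ arcs and is added to at most one further edge. A vertex common to $V([i])$ and $V([L]\setminus[i])$ either contains $x_0$ or $x_i$, or equals $z_1$, or equals $z_{j^+}$ for the last mark $j\le i$.

\emph{Proof of} (T2). The slack of $I$ is the length of the part of $V(I)$ not covered by the arcs $a_i$ with $i\in I$. It is therefore nonnegative. Suppose that $I\ne\emptyset,[L]$ and $\slk(I)<c$. Let $i+1,\dots,i'$ be a maximal cyclic run in $I$. The vertex containing $x_i$ belongs to $V(I)$, so it overlaps $a_i$ in length less than $c\le\theta$. Thus $x_i$ is positive. In the same way $x_{i'}$ is negative, and hence the run contains a mark. Next, if a mark $j$ is in $I$, then $z_{j^+}\in V(I)$, and $\slk(I)<c$ forces $j^+\in I$. So $I$ contains every mark, and $|I|\ge L/(3G)\ge cL$.

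\emph{Proof of} (T3). Consider the bipartite incidence graph between $I$ and $V(I)$. Let $r$ be its cycle rank, that is, its number of edges minus its number of nodes plus its number of components. Then $\sum_{i\in I}(|f_i|-1)\le v(I)-1+r$, so it suffices to show $r\le\eta|I|$.

For every mark $j$, add the star joining $j$ to $f_j^\circ$ if it is absent, and contract this star to a node. The cycle rank does not decrease. Consecutive stars $j,j^+$ can be joined in two ways. One is the single edge $jz_{j^+}$. The other is through the unmarked indices between $j$ and $j^+$, whose complete incidence graph is a tree meeting each of the two stars in one vertex. Different such trees meet only in stars.

Call the gap after $j$ \emph{bridged} if the unmarked indices of $I$ in it connect the two stars. These indices then cover at least $\theta(G-1)\ge\eta G/2$ vertices, so there are at least $\eta G/(2d)\ge2/\eta$ of them. Hence at most $\eta|I|/2$ gaps are bridged. Delete $jz_{j^+}$, if present, in each bridged gap. At most one cycle remains, and it must pass through every gap. If it exists, then $|I|\ge L/(3G)\ge2/\eta$. In either case $r\le\eta|I|/2+\eta|I|/2$.
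\end{proof}

The algorithm takes $L=\lceil\log n\rceil$. Under \eqref{c1}, it rounds $\theta$ down to a multiple $\ell/L$ of $1/L$ and uses Lemma~\ref{template}. As $s^{1/L}<3$, the rounded value satisfies $m^{d-1-\theta-\eta}\Lambda_\theta\ge K/3$. Under \eqref{c2}, it uses the path
\[
\ell=(d-1)L-1,\qquad f_i=\{(d-1)(i-1),\dots,(d-1)i\}\cap[\ell],
\]
which also satisfies (T1). In both cases $\sum_i(d-|f_i|)\ge2$, and two edges can coincide only if they are singletons. For the first template these two facts follow from (T3).

\section{Signed counts and their concentration}\label{sec:conc}

Fix an index $i_0$ such that $f_{i_0}$ is not full, and choose $\chi:[L]\to[g]$ so that coinciding edges get different values. Let $A$ be a seed, $U$ a set disjoint from $A$, and $u\notin A\cup U$. For an injection $\varphi:[\ell]\to U$, put $S_{i_0}=\varphi(f_{i_0})\cup\{u\}$ and $S_i=\varphi(f_i)$ for $i\ne i_0$. We fill the unused places in each edge with seed vertices and average:
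\[
X_{\varphi,i}=\binom m{d-|S_i|}^{-1}\sum_{\substack{B\subseteq A_{\chi(i)}\\|B|=d-|S_i|}}\frac{T_{S_i\cup B}-q}\lambda,
\qquad X_\varphi=\prod_{i=1}^LX_{\varphi,i}.
\]
Any two of these averages use either the same hyperedges or disjoint sets of hyperedges. The $L$ factors of one $X_\varphi$ use disjoint sets.

We need the following result of Alon and Gutner \cite{AG}. For $\ell=O(\log n)$ and fixed $\delta>0$, one can construct in deterministic polynomial time a family of maps $[n]\to[\ell]$ such that, for some $\tau>0$ and every $\ell$-set $S$, the number $\nu(S)$ of maps injective on $S$ lies between $(1-\delta)\tau$ and $(1+\delta)\tau$. Take $\delta=1/30$, so that $w_\varphi=\nu(\varphi([\ell]))/\nu([\ell])$ lies in $[0.9,1.1]$. With $s_0=s/R$, define
\[
Z(u,A,U)=s_0^{-\ell}\sum_\varphi w_\varphi X_\varphi.
\]

To compute $Z$, it suffices to find, for each map $h$ in the family, the sum of $X_\varphi$ over those $\varphi$ for which $h\circ\varphi$ is injective. Process $f_1,\dots,f_L$ in order by dynamic programming. Record the set of values of $h$ used so far, and the images of the already placed vertices that occur in later edges. By (T1) there are at most $2^\ell n^4$ states at each stage and at most $n^d$ transitions from each. This takes polynomial time.

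\begin{lemma}\label{conc}
Assume the hypotheses of Theorem~\ref{mainthm}, with $K$ large enough in terms of $d,\eta,R$. Let $A$ lie in a cluster $C$, and suppose $\big||U\cap C_j|-s_0\big|\le2s^{2/3}$ for all $j$. For large $n$, the variable $Z=Z(u,A,U)$ satisfies
\[
\E Z\ge3/4\ \text{ if }u\in C,\qquad\E Z=0\ \text{ if }u\notin C,\qquad\Var Z\le n^{-c\eta/3}.
\]
\end{lemma}

\begin{proof}
Either all hyperedges used by $X_{\varphi,i}$ lie in one cluster, or each of them meets several. In the first case call $i$ \emph{pure} for $\varphi$. With $m_0=m/d\ge1$, we have
\[
\E X_{\varphi,i}=\1\{i\text{ is pure}\},\qquad
\Var X_{\varphi,i}\le\lambda^{-2}m_0^{-(d-|S_i|)}\cdot\begin{cases}p&\text{if $i$ is pure},\\q&\text{otherwise}.\end{cases}
\]
The template is connected, one edge uses $u$, and some edge uses a seed vertex. So $\E X_\varphi=1$ if $u$ and the image of $\varphi$ lie in $C$, and $\E X_\varphi=0$ otherwise. Since $\ell=O(\log n)$ and $s\ge n^\eta$, there are $(1+o(1))s_0^\ell$ injections into $U\cap C$. This proves the claims about $\E Z$. Likewise, $s_1=s_0+2s^{2/3}$ satisfies $s_1^{\ell}=(1+o(1))s_0^{\ell}$.

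Writing the second moment of each common factor as its variance plus its squared mean gives
\begin{equation}\label{cov}
\Cov(X_\varphi,X_\psi)=\sum_{I}\prod_{i\in I}\Var X_{\varphi,i}\prod_{i\notin I}\E X_{\varphi,i}\prod_{i\notin I'}\E X_{\psi,i}.
\end{equation}
Here $I$ runs over the nonempty sets of indices whose factors in $X_\varphi$ also occur in $X_\psi$, and $I'$ is the corresponding set of indices for $\psi$. All terms are nonnegative. We count the nonzero ones.

\emph{Choices of $\psi$.} Fix $\varphi$ and $I$, and let $\kappa(I)$ be the number of connected components of $(f_i)_{i\in I}$. The correspondence $I\to I'$ and the map $\psi^{-1}\varphi$ on $V(I)$ can be chosen in at most $\ell^{\kappa(I)}(g\,d!)^{|I|}$ ways. Indeed, after one vertex of each component is placed, each edge through a placed vertex has at most $g$ possible partners, and at most $d!$ bijections to its partner. This determines $\psi$ on $V(I')$. Every other vertex is joined to $V(I')$ by edges outside $I'$. These edges are pure for $\psi$, so the cluster of its image is determined. There are thus at most $s_1^{\ell-v(I)}$ ways to complete $\psi$.

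\emph{Choices of $\varphi$.} Let $J\subseteq I$ be the set of indices that are not pure for $\varphi$. The edges outside $J$ split $[\ell]$ into components, isolated vertices included, and each component is mapped into one cluster. If a component has an edge that is not full, that cluster is determined by $A$ or by $u$. Let $\phi(J)$ be the number of other components. Then there are at most $k^{\phi(J)}s_1^\ell$ choices of $\varphi$.

Summing \eqref{cov} now yields
\begin{equation}\label{var}
\Var Z\le2\sum_{I\ne\emptyset}\ell^{\kappa(I)}\Big(\frac{g\,d!}{\lambda^2}\Big)^{|I|}s_0^{-v(I)}m_0^{-\sum_{i\in I}(d-|S_i|)}\sum_{J\subseteq I}p^{|I\setminus J|}q^{|J|}k^{\phi(J)}.
\end{equation}
Put $\rho=3g\,d!\,(Rd)^d/K$, and take $K$ so large that $\rho\le1/(3d^2g^2)$.

\emph{The case \eqref{c1}.} By (T3), a component with only full edges has slack at least $1$. Assign slack $1$ to an isolated vertex. The remaining components have nonnegative slack by (T2). Adding the slacks of all components gives
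\begin{equation}\label{free}
\phi(J)\le\ell-\theta(L-|J|)=\theta|J|.
\end{equation}
The inner sum in \eqref{var} is therefore at most $(p+qk^\theta)^{|I|}$. Also, by (T3),
\[
\sum_{i\in I}(d-|S_i|)\ge(d-1-\eta)|I|-v(I)=(d-1-\theta-\eta)|I|-\slk(I).
\]
Since $m^{d-1-\theta-\eta}\Lambda_\theta\ge K/3$, the term of $I$ in \eqref{var} is at most $\prod_Q\omega(Q)$. Here $Q$ runs over the components of $I$, and
\[
\omega(Q)=\ell\rho^{|Q|}(s_0/m_0)^{-\slk(Q)}.
\]
Each edge meets at most $dg$ others, and a connected set of $h$ edges can be traced by a walk of fewer than $2h$ steps. So there are at most $L(dg)^{2h}$ such sets. By (T2) and $s_0/m_0\ge n^{\eta/2}/R$,
\[
\Omega:=\sum_{Q\text{ connected}}\omega(Q)\le\ell L\Big((s_0/m_0)^{-c}\sum_{h\ge1}3^{-h}+\sum_{h\ge cL}3^{-h}\Big)=o(n^{-c\eta/3}).
\]
Hence $\Var Z\le2(\exp(\Omega)-1)\le n^{-c\eta/3}$.

\emph{The case \eqref{c2}.} The connected sets are now intervals. The whole of $[L]$ has slack $-1$, any other interval containing $1$ or $L$ has slack $0$, and all remaining intervals have slack $1$. We have $\phi(\emptyset)=0$. For $J\ne\emptyset$, the argument for \eqref{free} gives $\phi(J)\le\theta|J|-1$. As $\Delta\ge\Lambda_\theta\ge K$, the inner sum in \eqref{var}, divided by $(\lambda^2s^\theta)^{|I|}$, is at most
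\[
\Delta^{-|I|}+k^{-1}\Lambda_\theta^{-|I|}\le(K+1)n^{-\eta}K^{-|I|}.
\]
Dropping the power of $m_0$, we get $\Var Z\le2(K+1)n^{-\eta}\sum_I\prod_Q\ell\rho^{|Q|}s_0^{-\slk(Q)}$. The term $I=[L]$ is $\ell\rho^Ls_0\le\ell$. Every other $I$ has at most one component at each end of the path, so the other terms add up to at most $(1+\ell)^2\exp(\ell L/s_0)$. Thus $\Var Z=O(n^{-\eta}\log^2n)$.
\end{proof}

\section{Constructing a short list of seeds}\label{sec:seeds}

Listing all seeds takes superpolynomial time when $m\to\infty$. Under \eqref{c3} we instead take seeds from the copies of one hypergraph $F$. It is sparse enough to occur in every cluster, and dense enough to have only polynomially many copies in $H$.

\begin{lemma}\label{seeds}
Assume \eqref{c3} and $s\ge n^\eta$. Let $V_0$ be a fixed set with at least $s/(2R)$ vertices in each cluster. From $H[V_0]$ one can compute in polynomial time a list of seeds in $V_0$ such that, with probability at least $1-n^{-2}$ for large $n$, every cluster contains a listed seed.
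\end{lemma}

\begin{proof}
Let $L'=\lceil gm/\beta\rceil$, and for $i\in[L']$ let $h_i=\{\lceil(i-1)\beta\rceil,\dots,\lceil i\beta\rceil\}$. Take $g$ disjoint sets $P_0,\dots,P_{g-1}$ of $d-1$ extra vertices each. The $i$th edge of $F$ is $h_i$, padded to size $d$ with vertices of $P_{i\bmod g}$. These edges are distinct: if $h_i=h_j$ with $i\ne j$, then $h_i$ is a singleton and $|i-j|<1/\beta<g$. They cover $v$ vertices, where $gm\le v=O(m)$. By the choice of $m$, any factor $(\log n)^{O(m)}$ is $n^{o(1)}$.

Every nonempty set $I$ of edges of $F$ covers
\begin{equation}\label{sparse}
v(I)\ge\beta|I|+1
\end{equation}
vertices. If no edge of $I$ is padded, then in fact $v(I)\ge(d-1)|I|+1$. Otherwise $I$ covers an extra vertex. It also covers at least $\beta|I|$ integers, because the intervals $(j-1,j]$ with $j\in h_i$ cover $((i-1)\beta,i\beta]$.

Let $F_i$ consist of the first $i$ edges, which cover $v_i\le\beta i+2+dg$ vertices. List the embeddings of $F_1,F_2,\dots,F_{L'}$ into $H[V_0]$, obtaining each list by extending the previous one. Stop with empty output if a list has more than $n^{dg+5}$ members. Form one seed from the image of each embedding of $F$. This takes polynomial time.

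\emph{The lists are short.} An embedding of $F_i$ partitions its vertices according to cluster. Fix such a partition, with $a$ classes and with $i'$ edges lying inside classes. Applying \eqref{sparse} within each class gives $a\le v_i-\beta i'$. Since $p\le s^{-\beta}=qk^\beta$, the expected number of embeddings with this partition is at most
\[
k^a(2s)^{v_i}p^{i'}q^{i-i'}\le2^{v_i}n^{v_i}q^i\Big(\frac p{qk^\beta}\Big)^{i'}\le2^vn^{dg+2}.
\]
There are at most $v^v=n^{o(1)}$ partitions. By Markov's inequality, the procedure stops early with probability at most $n^{-3+o(1)}$.

\emph{Every cluster contains a copy.} Let $\mu$ be the expected number of embeddings of $F$ into $H[V_0\cap C]$. Let $\Sigma$ be the expected number of ordered pairs of such embeddings, equal pairs included, that share a hyperedge. Janson's inequality \cite[Theorem 2.14]{JLR} bounds the probability that there is no embedding by $\exp(-\mu^2/(2\Sigma))$. Classify the pairs by the set $I$ of edges of the first embedding that are shared. The second embedding has at most $v^{v(I)}$ choices for the preimages of the vertices of these edges. With \eqref{sparse}, this gives
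\[
\frac\Sigma{\mu^2}\le\sum_{I\ne\emptyset}\Big(\frac{4Rv}s\Big)^{v(I)}p^{-|I|}\le\frac{2^{L'}(4Rv)^v(\log n)^{dL'}}s=\frac{n^{o(1)}}s.
\]
A union bound over the clusters completes the proof.
\end{proof}

\section{Identifying clusters by counting hyperedges}\label{sec:exact}

As in \cite{CZ}, let $N_{u,W}$ be the number of hyperedges $e\in H$ with $u\in e$ and $e\setminus\{u\}\subseteq W$. For $s/2\le|W|\le2s$, define
\[
\bar N_{u,W}=\frac1\lambda\left(\binom{|W\setminus\{u\}|}{d-1}^{-1}N_{u,W}-q\right),\qquad\Phi(W)=\{u\in[n]:\bar N_{u,W}\ge3/4\}.
\]
Then $\E\bar N_{u,W}$ is the fraction of $(d-1)$-subsets of $W\setminus\{u\}$ that lie in the cluster of $u$. Our candidate sets depend on $H$, so we need a statement that holds for all $W$ at once.

\begin{lemma}\label{clean}
There is $K_1=K_1(d)$ such that if $\Delta\ge K_1\log n$, then with probability $1-\exp(-\Omega(\Delta))$ the following hold for all $W$ with $s/2\le|W|\le2s$.
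\begin{enumerate}[\rm(i)]
\item If $|W\triangle C|\le s/(25d)$ for a cluster $C$, then $|\Phi(W)\triangle C|\le|W\triangle C|/2$.
\item $\Phi(W)=W$ if and only if $W$ is a cluster.
\end{enumerate}
\end{lemma}

\begin{proof}
The hypothesis forces $s\to\infty$. Let $\delta=1/(100d)$, and call $u$ \emph{bad} for $W$ if $|\bar N_{u,W}-\E\bar N_{u,W}|\ge1/8$. We claim that, with the stated probability, for all $W$ and all clusters $C$ at most $\delta|W\triangle C|$ vertices are bad for $W$.

Fix $W$, a set $B$ of $b\ge1$ vertices, and a sign for each $u\in B$. Then
\[
\sum_{u\in B}\pm(\bar N_{u,W}-\E\bar N_{u,W})=\sum_ec_e(T_e-\E T_e),
\]
where $\sum_e|c_e|\le b/\lambda$. Each hyperedge is counted for at most $d$ vertices, so $\max_e|c_e|=O(1/(\lambda s^{d-1}))=O(1/\Delta)$. The variance of the sum is at most $p\max_e|c_e|\sum_e|c_e|=O(b/\Delta)$. By Bernstein's inequality, the sum reaches $b/8$ with probability $\exp(-\Omega(b\Delta))$. If the claim fails, this happens for some $C,W,B$ and signs with $b=\lfloor\delta|W\triangle C|\rfloor+1$. For each $b$ there are $n^{O(b)}$ such choices. Summing over $b$ proves the claim when $K_1$ is large.

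Suppose that $|W\setminus C|\le s/(25d)$. A uniform $(d-1)$-subset of $W\setminus\{u\}$ then lies in $C$ with probability at least $0.9$. So $\E\bar N_{u,W}\ge0.9$ for $u\in C$, and $\E\bar N_{u,W}\le0.1$ for $u\notin C$. Every vertex of $\Phi(W)\triangle C$ is therefore bad, and
\begin{equation}\label{contract}
|\Phi(W)\triangle C|\le\delta|W\triangle C|.
\end{equation}
This proves (i) and shows that $\Phi(C)=C$.

Now let $\Phi(W)=W$, and choose $C$ to maximize $|W\cap C|$. Every other cluster contains at most half of $W$. Hence each $u\in W\setminus C$ has $\E\bar N_{u,W}\le1/2$ and is bad. The claim gives $|W\setminus C|\le4\delta s=s/(25d)$. Thus \eqref{contract} applies, and it forces $W=C$.
\end{proof}

\section{Proof of the algorithm's correctness}\label{sec:correct}

\subsection{The family of splits}
Let $R$ be a power of two with $c\eta(R/2-1)\ge15$, and then choose $K$ as in Lemma~\ref{conc}. Fix an even integer $t\ge12/\eta$. Embed $[n]$ in a field of characteristic two with fewer than $2n$ elements. Each polynomial of degree less than $t$ over this field defines a split: the first $\log_2R$ bits of its value at $u$ name the part containing $u$. There are at most $(2n)^t$ such splits.

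For a uniformly random polynomial, the parts of the vertices are uniform and $t$-wise independent. The $t$th central moment of $|V_r\cap C_j|$ is then that of a binomial variable, which is $O(s^{t/2})$. A deviation larger than $s^{2/3}$ has probability $O(s^{-t/6})=O(n^{-2})$. Consequently some split in the family satisfies
\begin{equation}\label{even}
\big||V_r\cap C_j|-s/R\big|\le2s^{2/3}\qquad\text{for all }r\text{ and }j.
\end{equation}

\subsection{Proof of Theorem~\ref{mainthm}}
Fix a split satisfying \eqref{even}; it depends only on $\CC$. Every cluster contains a listed seed. This is certain if all seeds are listed, since $gm\le g\sqrt s$. It has probability at least $1-n^{-2}$ for the lists of Lemma~\ref{seeds}. Condition on $H[V_0]$, and choose one listed seed $A$ in each cluster $C$.

Fix $C$ and $u\notin A$. The count $Z(u,A,V_r)$ is computed for at least $R-2$ values of $r$. It uses only hyperedges that meet $V_r$ and lie in $V_r\cup A\cup\{u\}$. These counts are therefore independent of one another and of $H[V_0]$. By Lemma~\ref{conc} and Chebyshev's inequality, each falls on the wrong side of $1/2$ with probability at most $16n^{-c\eta/3}$. Step 3 misclassifies $u$ only if at least $R/2-1$ of them do so, which has probability $O(n^{-5})$. By a union bound over $u$ and $C$, every cluster occurs among the sets $W$ with probability $1-O(n^{-3})$.

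Under \eqref{c1} we have $\Delta\ge s^{d-1-\theta}\Lambda_\theta\ge s^\eta K\ge n^{\eta^2}$, and under \eqref{c2} we have $\Delta\ge n^\eta$. By Lemma~\ref{clean}(ii), with probability $1-\exp(-n^{\Omega(1)})$ Step 4 keeps the clusters and discards every other set. The total failure probability is less than $1/n$. The running time was bounded in Section~\ref{sec:alg}.\qed

\section{Lower bounds for HSBM recovery}\label{sec:lower}

For constant $0<q<p<1$, recovery is impossible when $s$ is a small multiple of $(\log n)^{1/(d-1)}$ \cite[Theorem 9.1]{CZ}. That paper leaves open whether this exponent can be improved. It cannot: by Lemma~\ref{clean}(ii), exhaustive search succeeds when $s$ is a large multiple of the same quantity. We now turn to efficient algorithms.

In this section the labels $z_1,\dots,z_n$ are independent and uniform on $[k]$, and $x=\1\{z_1=z_2\}-1/k$. We bound the correlation of $x$ with low-degree polynomials, in the framework of Schramm and Wein \cite{ScW}. Such a bound is evidence of hardness, and does not rule out all polynomial time algorithms.

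\begin{theorem}\label{lower}
Let $0<q<p<1$ and $D\ge1$. Suppose that
\[
\Lambda_\theta\le\tfrac14(1-p)(dD)^{-d-3}\qquad\text{for all }\theta\in[D^{-1+1/d},d-1].
\]
Then $(\E[fx])^2\le s^{-1}\E[f^2]\,\E[x^2]$ for every polynomial $f$ in $T$ of degree at most $D$.
\end{theorem}

For constant $p,q$ and $s\le n^{1/2-\eps}$ we have $\Lambda_\theta\le n^{-2\eps\theta}/q$. The theorem then applies with $D=(\log n)^a$ for any fixed $0<a<d/(d-1)$, so it reaches superlogarithmic degree.

The proof uses the dual certificates of Sohn and Wein \cite{SoW} and a recursion like that of \cite{ScW}. As in \cite{DMW,CGV1,FS}, dense subhypergraphs need separate treatment. Here this amounts to choosing the cheaper of two weights for each subhypergraph.

\begin{proof}
For a set $J$ of possible hyperedges, let $M_J$ indicate that each member of $J$ lies in one cluster, and put $\pi_J=\E M_J$. Then $\pi_J=k^{-\operatorname{rk}J}$, where $\operatorname{rk}J$ is the dimension spanned by the vectors $\1_u-\1_v$ with $u,v$ in a common member of $J$. This rank is subadditive. With $p_e=\E[T_e\mid z]$, let
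\[
\Psi_J=\prod_{e\in J}(T_e-q),\qquad\xi_I=\prod_{e\in I}\frac{T_e-p_e}{p_e(1-p_e)}.
\]
The $\Psi_J$ with $|J|\le D$ span the polynomials of degree at most $D$. Given $z$, the $\xi_I$ are orthogonal, and $\E[\xi_I\Psi_J\mid z]=\1\{I\subseteq J\}\lambda^{|J\setminus I|}M_{J\setminus I}$.

Let $\mathcal I$ be the family of connected sets of at most $D$ hyperedges that cover vertices $1$ and $2$. For each $I\in\mathcal I$, let $y_I$ be either the constant $\pi_I$ or the variable $M_I$, to be chosen below. We look for coefficients $t_I$ such that
\[
Y=\sum_{I\in\mathcal I}t_I\lambda^{|I|}y_I\xi_I
\]
satisfies $\E[Y\Psi_J]=\E[x\Psi_J]$ whenever $|J|\le D$. This means
\begin{equation}\label{system}
\sum_{I\in\mathcal I,\ I\subseteq J}t_I\,\E[y_IM_{J\setminus I}]=\E[xM_J].
\end{equation}
If $J$ does not connect $1$ and $2$, both sides vanish. If its component $J_1$ does, both sides equal $\pi_{J\setminus J_1}$ times their values at $J_1$. So it suffices to solve \eqref{system} for $J\in\mathcal I$, where the right side is $(1-1/k)\pi_J$. For either choice of $y_I$ we have $0\le\E[y_IM_{J\setminus I}]\le\pi_J$, with equality on the right when $I=J$. The system is thus triangular, and its solution satisfies
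\[
|t_J|\le(1-1/k)+\sum_{I\in\mathcal I,\ I\subsetneq J}|t_I|.
\]
By induction, $|t_J|/(1-1/k)$ is at most the number of ordered partitions of $J$, which is at most $D^{|J|}$.

Let $I\in\mathcal I$ have $h$ hyperedges and $v$ vertices, and put $\theta=(v-1)/h$. Connectivity gives $\theta\le d-1$ and $\pi_I=k^{-\theta h}$, while $h\le\binom vd\le(v-1)^d$ gives $\theta\ge D^{-1+1/d}$. For $y_I=\pi_I$ and $y_I=M_I$ respectively, the quantity $n^{v-1}\lambda^{2h}\E[y_I^2\xi_I^2]$ is at most
\[
\Big(\frac{\lambda^2s^{2\theta}}{(1-p)qn^\theta}\Big)^h\qquad\text{and}\qquad\Big(\frac{\lambda^2s^{2\theta}}{(1-p)ps^\theta}\Big)^h.
\]
Choose the $y_I$ that gives the smaller bound, which is at most $(2\Lambda_\theta/(1-p))^h$. For given $h$ there are at most $dD$ values of $v$, and for each of them at most $n^{v-2}(dD)^{dh}$ sets $I$. By orthogonality and the hypothesis,
\[
\E Y^2\le\frac{(1-1/k)^2}n\sum_{h\ge1}\Big(D^2(dD)^{d+1}\cdot\tfrac12(dD)^{-d-3}\Big)^h\le\frac{1-1/k}n=\frac{\E x^2}s.
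\]
Since $\E[fx]=\E[fY]$, the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{phase}]
Uniformly for $\theta\in(0,d-1]$, we have $\Lambda_\theta=\Theta(n^{\gamma(\theta)})$, where
\[
\gamma(\theta)=\min\{\sigma\theta-\alpha,\ \beta-2\alpha+(2\sigma-1)\theta\}.
\]
If $\sigma\le1/2$, the first term is increasing and the second is nonincreasing. At $\theta=\beta$ they equal $\alpha^*-\alpha$ and $2(\alpha^*-\alpha)$. If $\sigma\ge1/2$, both terms are nondecreasing. At $\theta=d-1$ the first is at least $\alpha^*-\alpha$ and the second equals $2(\alpha^*-\alpha)$. In both cases $\max_{[0,d-1]}\gamma$ has the sign of $\alpha^*-\alpha$. If this maximum is positive, then $\gamma$ is positive at an interior point and Theorem~\ref{main}(a) applies. If it is negative, Theorem~\ref{lower} applies with $D=n^\delta$ for small $\delta>0$.
\end{proof}

\appendix
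\section{The dense case}\label{sec:dense}

For constant $p,q$ and $d\ge3$, a single matrix built from the guessed vertices can replace the template.

\begin{proof}[Proof of Theorem~\ref{dense}]
Let $m$ be a large constant and $M=\binom m{d-2}$. For each $m$-set $A$, form the symmetric matrix $B$ indexed by $[n]\setminus A$, with zero diagonal and entries
\[
B_{uv}=\frac1{\lambda M}\sum_{S\subseteq A,\ |S|=d-2}\big(T_{S\cup\{u,v\}}-q\big).
\]
Let $\hat B$ be its best rank-one approximation. For each column of $\hat B$, let $W$ be the set of positions whose entry is at least $1/2$. Apply $\Phi$ to $W$ a total of $\lceil\log_2n\rceil$ times, discarding the set if its size leaves $[s/2,2s]$. Output the resulting sets that are fixed by $\Phi$.

Fix a cluster $C$ and an $m$-set $A\subseteq C$, and let $y$ be the indicator vector of $C\setminus A$. Then $\E B$ equals $yy^\top$ off the diagonal. For a unit vector $w$, Hoeffding's inequality gives
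\[
\mathbb P\big(|w^\top(B-\E B)w|\ge t\big)\le2\exp(-t^2\lambda^2M).
\]
The unit sphere has a $1/4$-net of size at most $9^n$, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net \cite[Chapter 4]{V}. Take $t=2\sqrt{n/M}/\lambda$ and $\delta=1/(100d)$. With probability at least $1-\exp(-n)$,
\[
\|B-yy^\top\|_2\le1+4\sqrt{n/M}/\lambda\le\delta s,
\]
where the last step holds for large constant $m$ because $s\ge\eps\sqrt n$.

On this event $\hat B-yy^\top$ has rank at most two and spectral norm at most $2\delta s$. Its squared Frobenius norm is then at most $8\delta^2s^2$. So some column of $\hat B$ indexed by $C\setminus A$ is within squared distance $16\delta^2s$ of $y$. The corresponding set satisfies $|W\triangle C|\le64\delta^2s+m\le s/(25d)$.

Finally, $\Delta=\Omega(s^{d-1})=\Omega(n)$, so the conclusions of Lemma~\ref{clean} hold with probability $1-\exp(-\Omega(n))$. By part (i), the iteration takes $W$ to $C$. By part (ii), only clusters are output. A union bound over the clusters completes the proof.
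\end{proof}

\end{document}
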